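# Sharp Worst-Case Limits of Discounted Critics for Regulating Rare Violations in Networked Microgrids

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the convergence guarantee of the primal-dual algorithm of Cui et al. for networked microgrids (MGs) can be strengthened to a safety guarantee. Its dual step measures the long-run frequency of violations, while its actors follow critics discounted by $\gamma$. We consider exact critics and tabular policies, and write $G^*$ for the least achievable frequency. First, suppose that any two transition laws are within total variation distance $\tau<1$. A limit $\bar G$ is then met at every discount-optimal rest point if $G^*<\Psi(\bar G)$ and the dual cap is large enough. Here $\Psi$ is explicit and of order $\bar G^{1/\alpha}$, with $\alpha=\ln\tau/\ln(\gamma\tau)$. Second, this threshold is exact for every $\bar G<1-\tau$. Third, consider dynamically independent MGs, each with coefficient $\tau$, whose discount-optimal policy uses only the states of neighbors in a connected graph. The sharp exponent is then obtained by replacing $\tau$ with the survival rate of oriented percolation on that graph. Fourth, on a line of $N$ MGs, this exponent is bounded away from zero if $\tau<1/3$ and is exponentially small in $N$ if $\tau\ge0.9$.**

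***Index Terms*—Reinforcement learning, Microgrids, Constrained Markov decision processes, Discount factor, Rare events, Oriented percolation.**

## I. Introduction

This paper concerns MGs that share a small limit on the frequency of voltage violations. Cui et al. [1] model their dispatch as a constrained multi-agent Markov decision process (CMAMDP) and give a distributed primal-dual algorithm with a convergence guarantee. The constraint is a long-run average, but the action-value functions are discounted to reduce variance. In their experiments, the dual step brings the frequency close to each preset limit. Their theorems do not say that the limiting policy is feasible.

A discounted actor prefers a larger risk later to a smaller risk now. Raising the multiplier does not correct this, since both risks are multiplied by the same number. The standard bounds on the resulting bias are additive, of order $1-\gamma$ times a mixing time. They say nothing about limits below that level, and chance constraints are usually small.

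We make the following contributions, all for exact critics and tabular policies.

(i) Under a one-step mixing condition, we find the exact threshold on $G^*$ below which the discount-optimal rest points must be feasible for a large dual cap. The threshold is a power of $\bar G$. Above it, we construct instances in which the convergence hypotheses of [1] hold and the limit is infeasible.

(ii) Under the same condition, when $G^*$ is a fixed factor below $\bar G$, a discount horizon of order $\ln(1/\bar G)$ mixing times is necessary and sufficient. The additive bounds require order $1/\bar G$. No nonincreasing summable discount sequence makes a fixed factor sufficient for all limits.

(iii) For dynamically independent MGs, we determine the sharp exponent from the graph of states that the discount-optimal policy uses. Coordination between neighbors alone can make the exponent exponentially small in $N$, although each MG mixes quickly.

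The examples are worst-case CMAMDPs rather than power flow models. They limit what can be proved in the framework of [1] and do not contradict its experiments.

## II. Literature Review

Primal-dual actor-critic algorithms are analyzed in [2], [3]. The consensus critic of [4] is extended to constrained problems in [1], [5]. A discounted penalty is also paired with an undiscounted constraint in [6], where feasibility is obtained under an assumption relating their local minima.

The bias of discounting is bounded through mixing in [7], [8]. A discount-optimal policy is shown to lose $O((1-\gamma)t_{\rm mix})$ in average cost in [9]. The mixing time is replaced by the span of the optimal bias function in [10], and the reduction is applied to constrained problems in [11]. All these bounds are additive. In our first example with small frequencies, the span is at least $1/(1-\tau)$, so they do not improve as violations become rare. An instance-dependent discount factor that ensures exact average optimality is given in [12].

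The underweighting of late failures is known. A sufficient penalty that grows exponentially with the time to failure is derived in [13] for deterministic systems. A relative error of order $T(1-\gamma)$ is obtained in [14] for a chance constraint over a fixed horizon $T$. A long-run frequency has no such horizon. Here the relevant delay is set by the frequency itself, which produces a power law. To our knowledge, this law, its exact threshold, and its network exponent are new.

Several tools are borrowed. Averaging a discounted value over a stationary distribution goes back to [15]. Weak-interaction conditions for networked average-cost learning are used in [16]. Our coupling is a form of disagreement percolation [17], and exponentially long survival in a finite supercritical system is classical [18]. Our estimate for the line adapts the argument of [19].

## III. Nomenclature

### A. Parameters

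| Symbol | Meaning |
|---|---|
| $N$ | The number of MGs. |
| $\bar G\in(0,1)$ | The limit on the violation frequency. |
| $\gamma\in(0,1)$, $w_k$ | The discount factor and the weight of delay $k$. |
| $\tau\in(0,1)$ | The bound on the distance between transition laws. |
| $\eta$, $\lambda_{\max}$ | The least action probability and the dual cap. |
| $\alpha(\rho)$ | The exponent $\ln\rho/\ln(\gamma\rho)$, for $\rho\in(0,1)$. |

### B. Variables

| Symbol | Meaning |
|---|---|
| $\pi$, $\lambda$ | The joint policy and the common multiplier. |
| $P_\pi$, $d_\pi$ | The state transition matrix and its stationary law. |
| $J(\pi)$, $G(\pi)$ | The average cost and the violation frequency. |
| $Q^\lambda_\pi$ | The Lagrangian action-value function. |

## IV. Problem Formulation

### A. The CMAMDP Problem

As in [1], there is a finite state space $\mathcal S$, a finite action space $\prod_i\mathcal A^i$, and a transition law $\mathcal P(\cdot|s,a)$. MG $i$ has nonnegative costs $c^i(s,a^i)$ and $g^i(s,a^i)$. Their averages over the MGs, $\bar c$ and $\bar g$, are normalized to lie in $[0,1]$.

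Let $\Pi_\eta$ be the set of product policies $\pi(s,a)=\prod_i\pi^i(s,a^i)$ with all $\pi^i(s,a^i)\ge\eta$, where $0<\eta<1/\max_i|\mathcal A^i|$. Each of them is assumed to induce an irreducible aperiodic chain. For a cost $f$, put $f_\pi(s)=\sum_a\pi(s,a)f(s,a)$. The problem is
$$\min_{\pi\in\Pi_\eta}J(\pi)=d_\pi\bar c_\pi\qquad\text{s.t.}\qquad G(\pi)=d_\pi\bar g_\pi\le\bar G. \tag{1}$$
We write $G^*=\min_{\pi\in\Pi_\eta}G(\pi)$, and $\|\cdot\|_{TV}$ for the total variation distance, with values in $[0,1]$.

### B. The Primal-Dual Dynamics

Let $1=w_0\ge w_1\ge\cdots$ be positive and summable. The choice in [1] is $w_k=\gamma^k$. Define
$$Q^\lambda_\pi(s,a)=\sum_{k\ge0}w_k\,\mathbb E_\pi\big[(\bar c+\lambda\bar g)(s_k,a_k)\mid s_0=s,\ a_0=a\big].$$

We use the action probabilities as policy parameters and one-hot critic features. These choices meet Assumptions 1 and 3 of [1] and make the critic limits exact. The actor and dual fields in [1, (26), (27)] become
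$$\dot\pi^i=\hat\Gamma\Big[\Big(-d_\pi(s)\,\mathbb E_{a^{-i}\sim\pi^{-i}}Q_\pi^\lambda(s,a^i,a^{-i})\Big)_{s,a^i}\Big], \tag{2}$$
$$\dot\lambda=\hat\Gamma\big[G(\pi)-\bar G\big]. \tag{3}$$
Here $\hat\Gamma$ is the Euclidean projection onto the tangent cone of the policy set or of $[0,\lambda_{\max}]$. A *rest point* is a pair $(\pi,\lambda)$ at which both fields vanish.

We call $\pi$ *$\lambda$-stable against* $\pi'$ if
$$\sum_a\big[\pi'(s,a)-\pi(s,a)\big]Q^\lambda_\pi(s,a)\ge0\qquad\text{for all }s. \tag{4}$$
We call $\pi$ *greedy* at $\lambda$ if (4) holds for every $\pi'\in\Pi_\eta$.

**Lemma 1.** *(a) A policy is an equilibrium of (2) if and only if it is $\lambda$-stable against every change of a single MG's policy.*

*(b) If $\mathcal P(\cdot|s,a)$ is a sum of functions of $(s,a^i)$, in particular if $N=1$, every equilibrium is greedy.*

*(c) If $w_k=\gamma^k$, greedy policies exist. They are exactly the policies that minimize the discounted Lagrangian cost over $\Pi_\eta$ from every state.*

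*Proof.* Since $d_\pi(s)>0$, the field (2) vanishes exactly when each $\pi^i(s,\cdot)$ minimizes the expectation of $Q^\lambda_\pi(s,\cdot)$ with the other factors fixed. This gives (a). In (b), $Q^\lambda_\pi(s,a)$ is a sum of functions of $(s,a^i)$, so separate minimization is joint minimization. Part (c) is Bellman's optimality principle [20], with the allowed product distributions as actions. □

Thus, in the setting of [1], a greedy rest point is one at which the MGs have solved their discounted problem globally.

## V. The Exact Feasibility Threshold

In this section, we derive a guarantee and then construct instances that attain it.

**Assumption 1.** *$\|\mathcal P(\cdot|s,a)-\mathcal P(\cdot|s',a')\|_{TV}\le\tau$ for all $s,a,s',a'$.*

### A. The Guarantee

For $x\in[0,1]$, define
$$\Psi(x)=\sum_{k\ge0}(w_k-w_{k+1})(x-\tau^{k+1})_+. \tag{5}$$
We have $\Psi(0)=0$, and the slope on $(\tau^{j+1},\tau^j)$ is $w_j$. Hence $\Psi$ is convex and strictly increasing, and $\Psi(x)\le x$.

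Suppose that $w_k=\gamma^k$, and put $\alpha=\alpha(\tau)$ and $\nu=1/\alpha-1$, so that $\gamma=\tau^\nu$. For $u\in(\tau^{j+1},\tau^j]$ we have $u^\nu\le\gamma^j\le u^\nu/\gamma$. Integration gives
$$\alpha x^{1/\alpha}\le\Psi(x)\le\gamma^{-1}\alpha x^{1/\alpha}. \tag{6}$$

**Lemma 2.** *Let $\pi$ be $\lambda$-stable against $\pi'$, and suppose that $\|d_{\pi'}P_\pi^k-d_\pi\|_{TV}\le p_{k+1}$ for all $k\ge0$. With $\Psi_p(x)=\sum_{k\ge0}(w_k-w_{k+1})(x-p_{k+1})_+$, we have*
$$\Psi_p(J(\pi))+\lambda\Psi_p(G(\pi))\le J(\pi')+\lambda G(\pi').$$

*Proof.* Put $r_k=d_{\pi'}P_\pi^k(\bar c_\pi+\lambda\bar g_\pi)$ and average (4) over $s\sim d_{\pi'}$. The term with $\pi$ gives $\sum_kw_kr_k$. Since $d_{\pi'}P_{\pi'}=d_{\pi'}$, the term with $\pi'$ gives $J(\pi')+\lambda G(\pi')+\sum_kw_{k+1}r_k$. Therefore
$$\sum_k(w_k-w_{k+1})r_k\le J(\pi')+\lambda G(\pi').$$
Both costs lie in $[0,1]$, so $r_k\ge(J(\pi)-p_{k+1})_++\lambda(G(\pi)-p_{k+1})_+$. □

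**Theorem 1.** *Under Assumption 1, if $\pi$ is $\lambda$-stable against $\pi'$, then*
$$\Psi(J(\pi))+\lambda\Psi(G(\pi))\le J(\pi')+\lambda G(\pi'). \tag{7}$$
*Moreover, every rest point $(\pi,\lambda)$ with $\pi$ greedy has the following properties.*

*(a) If $G^*+1/\lambda_{\max}\le\Psi(\bar G)$, then $G(\pi)\le\bar G$.*

*(b) $\Psi(J(\pi))\le J(\pi')$ for every $\pi'\in\Pi_\eta$ with $G(\pi')\le\Psi(\bar G)$.*

*Proof.* Both $d_\pi$ and $d_{\pi'}$ are mixtures of transition laws, so their distance is at most $\tau$. Each application of $P_\pi$ contracts this distance by a factor $\tau$. Lemma 2 with $p_k=\tau^k$ gives (7).

At a rest point, $G(\pi)>\bar G$ forces $\lambda=\lambda_{\max}$. Applying (7) to a minimizer of $G$ then gives $\Psi(\bar G)<\Psi(G(\pi))\le G^*+1/\lambda_{\max}$. This proves (a).

Also, $\lambda>0$ forces $G(\pi)\ge\bar G$. Hence $\lambda\Psi(G(\pi))\ge\lambda G(\pi')$ for the policies in (b), and (7) proves (b). □

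By Lemma 1(a), inequality (7) also holds at every equilibrium that is not greedy, for all $\pi'$ that change a single MG's policy.

### B. The Matching Instances

**Theorem 2.** *Let $N\ge1$ and $\varepsilon\in(0,1)$, and let $x,y\in(0,1]$ satisfy $\Psi(x),\Psi(y)<1-\tau$. There is a CMAMDP satisfying Assumption 1 such that the following hold for all $0<\eta\le\varepsilon/2$ and all $\lambda_{\max}$.*

*(a) Some $\pi'\in\Pi_\eta$ has $G(\pi')\le\Psi(x)+\varepsilon$ and $J(\pi')\le\Psi(y)+\varepsilon$.*

*(b) The equilibria of (2) do not depend on $\lambda$. They are greedy and have $G\ge x-\varepsilon$ and $J\ge y-\varepsilon$.*

*(c) Every solution of (2) reaches these equilibria in finite time, however $\lambda$ varies in $[0,\lambda_{\max}]$.*

*Proof.* Choose $m\ge1$ with $\tau^m\le\min\{x,y\}$. The states are $0,1,\dots,m$ and a safe state $*$. MG 1 has two actions, *defer* and *clear*, which differ only at state $0$. Each other MG has one action and no costs, so that $c^1=N\bar c$ and $g^1=N\bar g$.

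In every slot the system resets to $0$ with probability $1-\tau$. Otherwise it moves as follows:

- from $0$ to $1$ under *defer*, and from $0$ to $*$ under *clear*;
- from $j\ge1$ to $\min\{j+1,m\}$;
- from $*$ to $*$.

Assumption 1 holds. Every policy in $\Pi_\eta$ gives an irreducible aperiodic chain with $d_\pi(0)=1-\tau$.

Let $h_x(j)$ be the fraction of the interval $(\tau^{j+1},\tau^j]$ that lies in $[0,x]$. Then $h_x(j)=1$ for $j\ge m$, and
$$(1-\tau)\sum_{j\ge0}\tau^jh_x(j)=x,\qquad(1-\tau)\sum_{j\ge0}w_j\tau^jh_x(j)=\Psi(x). \tag{8}$$
Put $\delta=\min\{\varepsilon/2,\ 1-\tau-\Psi(x),\ 1-\tau-\Psi(y)\}$. Let $\bar g=h_x(j)$ at each state $j\ge1$, let $\bar g=0$ at $*$, and let
$$\bar g(0,\textit{defer})=h_x(0),\qquad\bar g(0,\textit{clear})=\frac{\Psi(x)+\delta}{1-\tau}.$$
Define $\bar c$ in the same way with $y$ in place of $x$. Writing $\vartheta=\pi^1(0,\textit{defer})$, we obtain from (8)
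$$G=\vartheta x+(1-\vartheta)(\Psi(x)+\delta),\qquad J=\vartheta y+(1-\vartheta)(\Psi(y)+\delta). \tag{9}$$
The choice $\vartheta=\eta$ proves (a).

Start two copies at $0$, one with each action, and give them the same resets. They can be made identical from the first reset onward. No reset has occurred by time $j$ with probability $\tau^j$. Thus (8) gives, for every policy,
$$Q_\pi^\lambda(0,\textit{clear})-Q_\pi^\lambda(0,\textit{defer})=\frac{(1+\lambda)\delta}{1-\tau}. \tag{10}$$
Consequently (2) reads $\dot\vartheta=(1+\lambda)\delta/2$ until $\vartheta=1-\eta$, and the probabilities at the other states do not move. Together with (9), this proves (b) and (c). □

The same instance attains both terms of (7), for all multipliers at once.

**Corollary 1.** *Let $\bar G<1-\tau$ and $G_0>\Psi(\bar G)$. There is a CMAMDP satisfying Assumption 1, and an $\eta>0$, such that $G^*\le G_0$ and, for every $\lambda_{\max}$, all rest points are greedy and infeasible.*

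*Proof.* Take $y=x$ slightly above $\bar G$. Apply Theorem 2 with $\varepsilon$ so small that $x-\varepsilon>\bar G$ and $\Psi(x)+\varepsilon\le G_0$. □

In this instance the set $\{\vartheta=1-\eta\}$ is globally asymptotically stable for the actor, and $\lambda_{\max}$ is globally asymptotically stable for the resulting dual equation. These are the stability hypotheses of [1, Lemma 4, Theorem 3]. The sampled algorithm has the same policy limit.

**Proposition 1.** *In Theorem 2, take $N=1$ and $w_k=\gamma^k$. Run Algorithm 1 of [1] with the parametrization of Section IV-B and step sizes satisfying [1, Assumption 4]. Then $\vartheta_t\to1-\eta$ almost surely, from every initialization.*

*Proof.* See Appendix A. □

### C. The Required Horizon

**Corollary 2.** *Let $w_k=\gamma^k$, $R>1$ and $\bar G<\min\{\tau,1-\tau\}$. Put $T_\gamma=1/\ln(1/\gamma)$ and $T_\tau=1/\ln(1/\tau)$. Consider the instances that satisfy Assumption 1 and $G^*\le\bar G/R$.*

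*(a) If $T_\gamma>T_\tau\ln(e/\bar G)/\ln R$, all their greedy rest points are feasible for large enough $\lambda_{\max}$.*

*(b) If $T_\gamma<T_\tau\ln(\tau/\bar G)/\ln R$, one of them has no feasible rest point for any $\lambda_{\max}$.*

*Proof.* Here $\nu=T_\tau/T_\gamma$. By (6), $(\tau/\bar G)^\nu\le\bar G/\Psi(\bar G)\le(e/\bar G)^\nu$. Apply Theorem 1(a) and Corollary 1. □

The ratio $\bar G/\Psi(\bar G)$ is the safety margin that the weights require. Other weights can reduce it, but cannot keep it bounded.

**Corollary 3.** *For all weights allowed in Section IV-B, $\bar G/\Psi(\bar G)$ grows faster than $\ln(1/\bar G)$ as $\bar G\to0$. For $w_k=(1+k)^{-b}$ with $b>1$, it is $\Theta(\ln^b(1/\bar G))$.*

*Proof.* The slopes of $\Psi$ give $(1-\tau)w_m\le\Psi(\tau^m)/\tau^m\le w_m$. Monotonicity and summability imply $mw_m\to0$. Values between powers of $\tau$ are covered because $\Psi(x)/x$ is nondecreasing. □

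## VI. Networked Microgrids

In this section, mixing is assumed only for each MG separately. We take $w_k=\gamma^k$.

**Assumption 2.** *$\mathcal S=\prod_i\mathcal S^i$ and $\mathcal P(s'|s,a)=\prod_i\mathcal P^i(s'^i|s^i,a^i)$. For each $i$, any two laws $\mathcal P^i(\cdot|s^i,a^i)$ are within total variation distance $\tau$.*

The costs may still depend on the global state, as voltages do.

### A. The Percolation Exponent

Let $H$ be a connected undirected graph on the MGs, and let $\mathcal N_i$ consist of $i$ and its neighbors. A policy is *$H$-local* if each $\pi^i(s,\cdot)$ depends only on $(s^j)_{j\in\mathcal N_i}$. The actors still search all of $\Pi_\eta$, and the graph describes the policy that they reach.

Declare each site $(i,t)$ *open* independently with probability $\tau$. An *open path of length $k$* is a sequence of open sites $(i_1,t+1),\dots,(i_k,t+k)$ with $i_{l+1}\in\mathcal N_{i_l}$. Let $p_k$ be the probability that such a path exists for a given $t$.

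**Lemma 3.** *The limit $\rho_H=\lim_kp_k^{1/k}$ exists and lies in $[\tau,1-(1-\tau)^N]$. Moreover, $p_{k+1}\ge\tau p_k$ and*
$$\rho_H^k\le p_k\le\tau^{-N}\rho_H^k.$$

*Proof.* Independence gives $p_{k+l}\le p_kp_l$. Hence the limit exists and equals $\inf_kp_k^{1/k}$, which is at most $p_1=1-(1-\tau)^N$. A path extends by one step at its last vertex with probability $\tau$, so $p_{k+1}\ge\tau p_k$.

Two paths separated by $N$ time layers can be joined through $N$ specified sites, because $H$ is connected. Thus $p_{k+N+l}\ge\tau^Np_kp_l$. Iterating this inequality gives $\rho_H^{k+N}\ge\tau^Np_k$. □

**Theorem 3.** *Under Assumption 2, let $\pi$ be $H$-local and greedy at $\lambda>0$. Suppose that $p_k\le C\rho^k$ for all $k\ge1$, with $C\ge1$ and $\rho\in(0,1)$. Then, with $\alpha=\alpha(\rho)$,*
$$G(\pi)\le\tfrac32\,C^{1-\alpha}\big(G^*+1/\lambda\big)^\alpha. \tag{11}$$
*In particular, (11) holds with $\rho=\rho_H$ and $C=\tau^{-N}$.*

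*Proof.* Let $\pi'$ minimize $G$. Start two copies at time $-1$ with laws $d_{\pi'}$ and $d_\pi$. The first uses $\pi'$ for one step and then $\pi$. The second always uses $\pi$.

Given both states and both joint actions, couple the next local states maximally and independently across MGs. Use an independent uniform variable at each site to decide whether they disagree. Call the site open if this variable is at most $\tau$, so that disagreement is possible only at open sites.

From time $0$ onward, whenever the copies agree on $\mathcal N_i$, give MG $i$ the same action in both. Its next states then agree. A disagreement at time $k$ therefore requires an open path through times $0,\dots,k$. Hence $\|d_{\pi'}P_\pi^k-d_\pi\|_{TV}\le p_{k+1}$.

Lemma 2 gives $\Psi_p(G(\pi))\le G^*+1/\lambda$. By (6) with $\rho$ in place of $\tau$, we have $\Psi_p(x)\ge C\alpha(x/C)^{1/\alpha}$. Rearranging and using $\alpha^{-\alpha}\le e^{1/e}<3/2$ gives (11). □

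For the complete graph every policy is $H$-local, and $p_k=(1-(1-\tau)^N)^k$. This case covers all policies that use the broadcast state of [1].

### B. The Matching Network

**Theorem 4.** *Fix $H$, $\tau$ and $\gamma$. There are $b>0$ and a sequence of CMAMDPs satisfying Assumption 2, each with some $\eta>0$, along which $0<G^*\to0$. In each of them, (2) has exactly one equilibrium $\pi$, the same for all $\lambda\ge0$. It is greedy and $H$-local, and*
$$G(\pi)\ge b\,(G^*)^{\alpha(\rho_H)}.$$

Since $\lambda$ is arbitrary, the exponent $\alpha(\rho_H)$ in (11) cannot be increased for any graph. In the construction, the MGs postpone a violation by passing a counter to their neighbors, so that the counter survives the reset of any single MG.

Let $\mathcal S^i=\mathcal A^i=\{0,\dots,m\}$, where $m\ge2$ and $N\gamma^{m-1}\le1-\gamma$. The action is a set point. MG $i$ moves to $a^i$ with probability $\tau$ and *trips* to $0$ otherwise, independently of everything else. We identify open sites with the absence of a trip. Assumption 2 holds, and all entries of $P_\pi$ are positive for $\pi\in\Pi_\eta$.

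Let $\pi^\circ$ be the $H$-local policy
$$a^i=\min\Big\{m,\ 1+\max_{j\in\mathcal N_i}s^j\Big\}. \tag{12}$$
An action is *admissible* if it is given by (12), or if $s=\mathbf 0$ and $a^i=0$. Set $c^i=g^i$ and
$$g^i=z_i\,\mathbb 1\{a^i\text{ inadmissible}\}+\kappa\,\mathbb 1\{\max_js^j=m\}+\sigma\,\mathbb 1\{s=\mathbf 0,\ a^i=0\},$$
where
$$\sigma=\frac{N\kappa\gamma^{m-1}p_m}{1-\gamma}\le\kappa.$$
We use two choices of parameters, both of which keep the costs in $[0,1]$:

- **(I)** $z_i=\zeta^i$ and $\kappa=\zeta^{N+1}/N$, where $\zeta=(1-\gamma)/2$;
- **(II)** $z_i=1/2$ and $\kappa=(1-\gamma)/(4N)$.

Let $\pi^\circ_\eta$ give probability $\eta$ to each local action other than (12). This policy is also $H$-local.

**Lemma 4.** *For all small $\eta>0$ and all $\lambda\ge0$, the policy $\pi^\circ_\eta$ is the unique greedy policy. Under (I), it is also the unique equilibrium of (2). As $\eta\to0$, we have $G(\pi^\circ_\eta)\to\kappa p_m$ and $\limsup G^*\le\sigma$.*

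*Proof.* See Appendix B. □

*Proof of Theorem 4.* Use (I). For each large $m$, choose $\eta$ so small that Lemma 4 applies, $G(\pi^\circ_\eta)\ge\kappa p_m/2$, and $G^*\le2\sigma$. We have $G^*>0$ because every state has positive stationary probability. By Lemma 3,
$$G(\pi^\circ_\eta)\ge\frac\kappa2\rho_H^m,\qquad G^*\le\frac{2N\kappa\tau^{-N}}{\gamma(1-\gamma)}(\gamma\rho_H)^m.$$
The result follows from $(\gamma\rho_H)^{\alpha(\rho_H)}=\rho_H$. □

### C. A Line of Microgrids

**Theorem 5.** *Let $H$ be the path on $N$ vertices, and fix $\gamma$.*

*(a) If $\tau<1/3$, then (11) holds under the hypotheses of Theorem 3 with $C=N$ and $\alpha=\alpha(3\tau)$. This exponent does not depend on $N$.*

*(b) If $\tau\ge0.9$, then $\alpha(\rho_H)\le10\cdot5^{-N}/\ln(1/\gamma)$. Moreover, for all large $N$ there is an instance satisfying Assumption 2 whose unique greedy policy $\pi$, at every $\lambda\ge0$, is $H$-local and satisfies*
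$$N\,G(\pi)\ge\frac{1-\gamma}8,\qquad\text{while}\qquad G^*\le\gamma^{\lfloor5^N/20\rfloor-1}.$$

*Proof.* Counting paths gives $p_k\le N(3\tau)^k$, which proves (a). For $\tau\ge0.9$, Appendix C shows that
$$p_k\ge\exp(-10k\,5^{-N}). \tag{13}$$
This gives the bound on $\alpha(\rho_H)$.

Now use (II) with $m=\lfloor5^N/20\rfloor$, which meets the conditions on $m$ for large $N$. By (13), $p_m\ge e^{-1/2}>1/2$. Hence $N\kappa p_m>(1-\gamma)/8$ and $\sigma\le\gamma^{m-1}/4$. Apply Lemma 4 with small $\eta$. □

The quantity $NG$ is the network-wide frequency reported in [1]. In (b), it stays above a constant at the global optimum of the discounted problem, although a doubly exponentially small frequency is achievable.

## VII. Numerical Results

We evaluate the formulas above for $\gamma=0.99$. No simulation is involved.

TABLE I lists $\alpha\bar G^{1/\alpha}$, which by (6) is within about 1% of the exact threshold $\Psi(\bar G)$. When $\gamma=\tau$, a limit of $10^{-4}$ can be missed even though a frequency of $10^{-8}$ is achievable.

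**TABLE I. Threshold on $G^*$ under Assumption 1**

| $\tau$ | $\alpha$ | $\bar G=10^{-2}$ | $\bar G=10^{-4}$ |
|---|---|---|---|
| 0.9 | 0.913 | $5.9\times10^{-3}$ | $3.8\times10^{-5}$ |
| 0.99 | 0.500 | $5.0\times10^{-5}$ | $5.0\times10^{-9}$ |
| 0.995 | 0.333 | $3.3\times10^{-7}$ | $3.2\times10^{-13}$ |

TABLE II gives the sharp exponent for the complete graph with local coefficient $\tau=1/2$. A discount factor that loses little for one MG loses most of the exponent for eight.

**TABLE II. Sharp exponent under Assumption 2**

| $N$ | 1 | 4 | 8 | 12 |
|---|---|---|---|---|
| $\alpha(\rho_H)$ | 0.986 | 0.865 | 0.280 | 0.024 |

## VIII. Conclusion

With exact critics, tabular policies and one-step mixing, the discount-optimal rest points of the algorithm in [1] are feasible for a large dual cap whenever $G^*<\Psi(\bar G)$. For small limits, no larger threshold works. For dynamically independent MGs, the corresponding exponent is set by oriented percolation on the graph that the policy uses. The loss comes from discounting itself, so neither more accurate critics nor a larger multiplier removes it. Whether the power flow equations exclude the worst cases remains open.

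## Appendix A. Proof of Proposition 1

For $N=1$ the consensus step is the identity. The critic and actor step sizes $\beta_{1,t},\beta_{2,t}$ have infinite sums and finite sums of squares, and $\beta_{2,t}/\beta_{1,t}\to0$. Write $X_t=(s_t,a_t)$. The algorithm draws $a_{t+1}$ from $\pi_t(s_{t+1},\cdot)$. All limits below hold almost surely.

*The critics.* For $f\in\{\bar c,\bar g\}$, the update changes only the coordinate $X_t$:
$$\omega_{t+1}(X_t)=(1-\beta_{1,t})\omega_t(X_t)+\beta_{1,t}\big[f(X_t)+\gamma\omega_t(X_{t+1})\big].$$
Once $\beta_{1,t}\le1$, the quantity $\max\{\|\omega_t\|_\infty,1/(1-\gamma)\}$ cannot increase. Thus the critics are bounded and $\pi_{t+1}-\pi_t=O(\beta_{2,t})$.

Let $e_t$ be $\omega_t$ minus the exact action-value function of $f$ under $\pi_t$. Then
$$e_{t+1}=M_te_t+\beta_{1,t}\xi_t+O(\beta_{2,t}),\qquad M_t=I-\beta_{1,t}E_t(I-\gamma K_t). \tag{14}$$
Here $K_t$ is the state-action transition matrix of $\pi_t$, $E_t$ projects onto coordinate $X_t$, and $\xi_t$ is a bounded martingale difference.

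Divide the late times into consecutive blocks on which $\sum\beta_{1,t}\in[1,2]$. Within a block, let $S_t$ be the partial sum of the last two terms in the recursion (14). Martingale convergence and $\beta_{2,t}/\beta_{1,t}\to0$ give $S_t=o(1)$ uniformly on the block.

Given the history up to time $t-m-1$, each value of $X_t$ has probability at least $c_0=(1-\tau)\tau^m\eta^2$. Apply martingale convergence to the centered indicators along each residue class modulo $m+1$. It follows that each coordinate receives total step size at least $c_0/2$ in every late block.

The matrices $M_t$ are nonnegative with row sums at most one. When they are applied in turn to the all-one vector, each visit multiplies the excess of the visited coordinate over $\gamma$ by at most $1-\beta_{1,t}$. Their product over a late block thus has norm at most $\gamma+(1-\gamma)e^{-c_0/2}<1$.

Finally, $e_{t+1}-S_{t+1}=M_t(e_t-S_t)+(M_t-I)S_t$, and $\|M_t-I\|_\infty\le2\beta_{1,t}$. So the error contracts from block to block up to $o(1)$, and it grows by at most $o(1)$ inside a block. Hence $e_t\to0$.

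*The actor.* Let $A_t$ be the critics' estimate of $Q^{\lambda_t}_{\pi_t}(X_t)$. The update clips $\vartheta_t+\beta_{2,t}D_t$ to $[\eta,1-\eta]$, where
$$D_t=\frac{A_t}2\,\mathbb 1\{s_t=0\}\left(\frac{\mathbb 1\{a_t=\textit{clear}\}}{1-\vartheta_t}-\frac{\mathbb 1\{a_t=\textit{defer}\}}{\vartheta_t}\right).$$
Both $\pi_t$ and $\lambda_t$ are determined before $X_t$ is drawn, and $\vartheta_t-\vartheta_{t-1}\to0$. By critic convergence and (10),
$$D_t=(1+\lambda_t)\delta/2+o(1)+\xi'_t,$$
where $\xi'_t$ is a bounded martingale difference.

The gap $u_t=1-\eta-\vartheta_t$ satisfies $u_{t+1}\le(u_t-\beta_{2,t}D_t)_+$. For $t>T$, iteration gives
$$u_t\le\max\Big\{u_T-\sum_{j=T}^{t-1}\beta_{2,j}D_j,\ \max_{T<k\le t}\Big(-\sum_{j=k}^{t-1}\beta_{2,j}D_j\Big)\Big\}.$$
The first entry tends to $-\infty$. For large $T$, the second is at most the oscillation after time $T$ of the convergent series $\sum_j\beta_{2,j}\xi'_j$. Letting $T\to\infty$ gives $u_t\to0$. □

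## Appendix B. Proof of Lemma 4

Since $\bar c=\bar g$, the multiplier only rescales $Q_\pi^\lambda$, and we may take $\lambda=0$. We first work in $\Pi_0$, the set of all product policies. Under (I), let $\pi\in\Pi_0$ satisfy (4) against every single-MG change. Under (II), let $\pi$ be greedy in $\Pi_0$. Let $V$ be its discounted value for $\bar g$.

*Step 1: inadmissible actions are strictly worse.* Under (I), each $\pi^i$ is discount-optimal with the other policies fixed, by Bellman's principle. Suppose inductively that MGs $1,\dots,i-1$ use only admissible actions. If MG $i$ does so too, the total cost $N\bar g$ is at most $\sum_{j=i+1}^{N+1}\zeta^j$ in each slot. Hence, at every state,
$$NV\le\frac{\zeta^{i+1}}{(1-\zeta)(1-\gamma)}=\frac{\zeta^i}{1+\gamma}<z_i.$$
An inadmissible action of MG $i$ has action value at least $z_i/N>V$. It is therefore not used, which completes the induction.

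Under (II), comparison with $\pi^\circ$ gives $NV\le N\kappa/(1-\gamma)=1/4<z_i$. The same conclusion follows.

*Step 2: at $\mathbf 0$, action $1$ is strictly better than action $0$.* At a nonzero state, all MGs choose positive set points. The chain thus returns to $\mathbf 0$ exactly when all MGs first trip together. So, for $s\ne\mathbf 0$,
$$V(s)=U(s)+\chi V(\mathbf 0),$$
where $U(s)\ge0$ is the discounted cost before the return and $\chi<1$ does not depend on $s$. In particular, $V(s)-V(s')\le U(s)$ for every $s'$.

Start from a nonzero $s\in\{0,1\}^N$. Reaching level $m$ takes at least $m-1$ slots. Being at level $m$ in a given slot before the return requires an open path through the last $m-1$ slots. Therefore
$$U(s)\le\frac{\kappa\gamma^{m-1}p_{m-1}}{1-\gamma}.$$

Now change $a^i$ from $0$ to $1$ at state $\mathbf 0$. This saves $\sigma/N$ immediately, and it changes the next state only if MG $i$ does not trip. Since $\tau p_{m-1}\le p_m$, the discounted future cost rises by at most
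$$\gamma\tau\,\frac{\kappa\gamma^{m-1}p_{m-1}}{1-\gamma}\le\gamma\,\frac\sigma N<\frac\sigma N.$$
Hence $\pi=\pi^\circ$. A greedy policy exists in $\Pi_0$, so both steps apply to $\pi^\circ$. They show that at $\pi^\circ$ every local action other than (12) has a strictly larger action value.

*Step 3: positive $\eta$.* The action values are continuous on the compact set $\Pi_0$, and every deviation in $\Pi_0$ is a limit of deviations in $\Pi_\eta$. So condition (4) passes to the limit as $\eta\to0$. By Steps 1 and 2, the equilibria under (I), and the greedy policies under (II), all converge to $\pi^\circ$.

The finitely many strict gaps persist near $\pi^\circ$. For small $\eta$, each of these policies must therefore put the least allowed probability on every action other than (12). It equals $\pi^\circ_\eta$. Existence follows from Lemma 1(c).

*Step 4: the frequencies.* Under every policy the next state is $\mathbf 0$ with probability at least $(1-\tau)^N$. The stationary law is thus unique and continuous on $\Pi_0$.

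Under $\pi^\circ$ in stationarity, induction on $l\le m$ shows that $s_t^i\ge l$ exactly when an open path of length $l$ ends at $(i,t)$. Hence $G(\pi^\circ)=\kappa p_m$.

The policy that chooses $a=\mathbf 0$ at $\mathbf 0$ and follows (12) elsewhere is absorbed at $\mathbf 0$, so its frequency is $\sigma$. Approximating both policies in $\Pi_\eta$ gives the stated limits. □

## Appendix C. Proof of (13)

Put $q=1-\tau\le0.1$. Add a row $i=0$ to the sites $\{1,\dots,N\}\times\{1,\dots,k\}$. Consider *up* steps $(i,t)\to(i+1,t)$ and *down* steps $(i,t)\to(i-1,t\pm1)$ within this rectangle.

A *barrier* is a self-avoiding sequence of such steps from row $0$ to row $N$. It is *active* if every up step enters a closed site.

Suppose that no barrier is active. Let $R$ be the set of sites reachable from row $0$ by down steps and by up steps into closed sites. Then $R$ contains row $0$ and, by erasing loops, misses row $N$. Put
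$$i_t=1+\max\{i:(i,t)\in R\}\in\{1,\dots,N\}.$$
The site $(i_t,t)$ is open, since otherwise it would belong to $R$. The down steps give $i_{t\pm1}\ge i_t-1$. Hence these sites form an open path of length $k$.

A barrier with $D$ down steps has $N+D$ up steps, so it is active with probability $q^{N+D}$. There are at most $k\,2^{N+2D}2^D$ such barriers. The sum of these probabilities over all barriers is at most
$$\frac{k(2q)^N}{1-8q}\le5k\,5^{-N}.$$

The event that a given barrier is not active is increasing in the set of open sites. Harris's inequality [21] states that increasing events are positively correlated under a product measure. Together with $1-u\ge e^{-2u}$ for $0\le u\le1/2$, it gives $p_k\ge\exp(-10k\,5^{-N})$. □
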